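\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rref}{\rho_{\rm ref}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Gradient Flows Without the Normalization Constant]{Which Gradient Flows Can Be Computed\\ Without the Normalization Constant?}
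\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling algorithms based on gradient flows must work with an unnormalized target. The Kullback--Leibler (KL) divergence is known to be the only $f$-divergence, and the only separable Bregman divergence, whose gradient flows are unchanged when the target is rescaled. We remove the restriction to a family of divergences. Our first result is that, among \emph{all} smooth energy functionals that are stationary at the target, the KL divergence is the only one (up to scaling) whose Wasserstein velocity at a point is determined by the value, gradient and Hessian of the unnormalized log-density at that point. The dependence on the current density may be arbitrary, and the statement fails once third derivatives are allowed. Our second result allows any metric, derivatives of every order, and randomized adaptive algorithms. In dimension at least two, and for every $n$, we determine all smooth diffeomorphism invariant energies whose gradient has an unbiased estimator using $n$ queries to the unnormalized target. They are the sums of a multiple of the KL divergence and an $n$-sample average of a function of ratios of importance weights; for $n=1$ only the KL divergence remains. Our third result gives, for every twice continuously differentiable $f$, the exact minimax bias of $n$-query estimators of the Wasserstein velocity of the $f$-divergence.
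\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The Sampling Problem}
We wish to draw samples from a probability density
\[
\pi(\theta)\propto\exp(-\Phi(\theta)),\qquad \theta\in\R^d .
\]
The \emph{potential} $\Phi$ and its derivatives can be evaluated at points of our choice, but the integral $\int e^{-\Phi}$ is not available. This is the usual situation in Bayesian inference.

\subsection{Gradient Flows and the Normalization Constant}
Given an energy $\EE(\rho;\pi)$ that is minimized at $\rho=\pi$, and a metric tensor $M(\rho)$ on the space of densities, one may sample by simulating
\begin{equation}\label{eq:GF}
\partial_t\rho_t=-M(\rho_t)^{-1}\frac{\delta\EE}{\delta\rho}(\rho_t;\pi).
\end{equation}
Langevin dynamics \cite{JKO}, birth-death dynamics \cite{LLN} and Stein variational gradient descent \cite{Liu} arise in this way from the Wasserstein, Fisher--Rao and Stein metrics. All three use the energy $\KL[\rho\Vert\pi]=\int\rho\log(\rho/\pi)$.

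Chen, Huang, Huang, Reich and Stuart \cite[Theorem 3.1]{CHHRS} gave a reason for this choice. Among the $f$-divergences $D_f[\rho\Vert\pi]=\int\pi f(\rho/\pi)$ with $f\in C^1$ and $f(1)=0$, only multiples of the KL divergence have the property that
\begin{equation}\label{eq:scale}
\EE(\rho;c\pi)-\EE(\rho;\pi)\ \text{ is independent of $\rho$, for all $c>0$ and all $\pi$.}
\end{equation}
Crucinio \cite[Proposition 1]{Cru} proved the same for separable Bregman divergences.

These theorems leave open what happens outside the two families. There, \eqref{eq:scale} is no longer the right condition, because it concerns the formula by which the energy is extended to unnormalized targets: every energy satisfies it if the extension first normalizes the target. We therefore ask directly \emph{what information about $\Phi$ is needed to evaluate the flow}. This question makes sense for every energy.

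\subsection{Contributions and Paper Organization}
We prove three results.
\begin{itemize}
\item Theorem~\ref{thm:point} shows that the KL divergence is the only smooth energy, stationary at the target, whose Wasserstein velocity at $\theta$ can be computed from $\rho$, $\Phi(\theta)$, $\nabla\Phi(\theta)$ and $\nabla^2\Phi(\theta)$. No integral form, convexity or invariance is assumed, and the number of derivatives is sharp. The theorem of \cite{CHHRS} is a consequence.
\item Theorem~\ref{thm:query} classifies, for $d\ge2$ and every $n\geq 1$, the smooth diffeomorphism invariant energies whose gradient, in some metric, has an unbiased estimator making $n$ queries to $\Phi$. The invariance assumption holds for every divergence that satisfies the data processing inequality. The KL divergence is the only solution for $n=1$.
\item Theorem~\ref{thm:bias} is a quantitative version for $f$-divergences. The smallest worst-case bias achievable with $n$ queries equals the error of best uniform approximation of $xf''(x)$ by polynomials of degree at most $n-1$.
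\end{itemize}
Section~\ref{sec:GF} defines the class of energies. Section~\ref{sec:point} treats pointwise access to the target, and Section~\ref{sec:query} treats access through finitely many queries. We conclude in Section~\ref{sec:concl}. The three theorems are proved in the appendices.

\subsection{Literature Survey}

\subsubsection{Uniqueness of the KL Divergence}
The closest results are those of \cite{CHHRS,Cru}. Both reduce \eqref{eq:scale} to Cauchy's functional equation for a generator of one variable. The paper \cite{Cru} also treats discrete spaces, and flows in which the normalization constant only changes the time scale; we do not consider either question here.

There is a parallel theory for proper scoring rules. The logarithmic score is the only one that depends on the value of the density alone \cite{Ber}. Parry, Dawid and Lauritzen \cite{PDL}, working on the line, found that first derivatives give nothing new, whereas second derivatives give rules such as that of Hyv\"arinen \cite{Hyv}. The threshold in Theorem~\ref{thm:point} is analogous to theirs. For a scoring rule, however, the part of the energy that involves $\pi$ is linear in $\rho$ and local by assumption. Most of our proof is concerned with arbitrary nonlinear and nonlocal dependence on $\rho$.

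\subsubsection{Other Energies That Avoid Normalization}
Several other energies are used with unnormalized targets. They include the Fisher divergence \cite{Hyv}, the kernel Stein discrepancy \cite{KAMA}, the importance weighted bound \cite{BGS}, and the log-variance loss \cite{RBNRA}, whose Wasserstein flow is studied in \cite{WY}. It is noted in \cite{Cru} that kernel discrepancies lie outside the known uniqueness theorems. Our results account for these examples: the first needs third derivatives, the second needs information away from the moving particle, and the last two belong to the family found in Theorem~\ref{thm:query}. Statistical difficulties of unbiased gradient estimation for $\alpha$-divergences are analyzed in \cite{GD}.

\subsubsection{Invariance and Unbiased Estimation}
Diffeomorphism invariance characterizes the Fisher--Rao metric \cite{BBM}, and it is used as a design principle for metrics in \cite{CHHRS}. We impose it on the energy. Halmos \cite{Hal} characterized the functionals of a distribution that have unbiased estimators from $n$ independent samples as $n$-fold integrals. Theorem~\ref{thm:query} has a similar form, but the queries are adaptive and only the gradient is estimated; the latter is what produces the KL term.

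We use several classical tools. These are the Helmholtz symmetry condition and the Noether identity from the calculus of variations \cite{Olv}, and the polynomial method for decision trees with symmetrization \cite{MP,NS}. The forms that we need are derived below. We also use the theorem of Greene and Shiohama \cite{GS} on volume forms.

\subsection{Notation}
Integrals without a stated measure are with respect to Lebesgue measure. The pushforward of $\rho$ by $\varphi$ is $\varphi\#\rho$. For a quantity $F$ that depends on a function $u$, we write $D_hF(u)=\partial_tF(u+th)|_{t=0}$. The identity $\dd u\wedge\dd v=0$ means that $\nabla u$ and $\nabla v$ are linearly dependent.

\section{Gradient Flows}\label{sec:GF}

To avoid questions of integrability, we require the energy to be defined only on a small set of densities. Let $\UU=C_c^\infty(\R^d)+\R$. Fix any smooth positive probability density $\rref$, and set
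\[
\XX=\Bigl\{\rho>0:\ \int\rho=1,\ \log(\rho/\rref)\in\UU\Bigr\}.
\]
This set is convex. The potentials of targets in $\XX$ form the affine space $-\log\rref+\UU$, and $\Phi$ and $\Phi+c$ describe the same target.

A family $u_s\in\UU$, with $s$ in an open subset of some $\R^m$, is \emph{smooth} if $u_s(\theta)$ is smooth in $(s,\theta)$ and, locally in $s$, the gradients $\nabla u_s$ are supported in a fixed compact set. Smooth families of densities and potentials are defined through $\log(\rho_s/\rref)$ and $\Phi_s+\log\rref$.

\begin{definition}[Regular Energy]\label{def:reg}
A map $\EE:\XX\times\XX\to\R$ is a \emph{regular energy} if there are smooth functions $\psi_{\rho,\pi},\chi_{\rho,\pi}\in L^1(\rref)$ with the following property. Along every smooth family $(\rho_s,\pi_s)$, the value $\EE(\rho_s;\pi_s)$ is smooth in $s$, the fields $\nabla\psi_{\rho_s,\pi_s}$ and $\nabla\chi_{\rho_s,\pi_s}$ are smooth in $(s,\theta)$, and
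\[
\partial_s\EE(\rho_s;\pi_s)=\int\psi_{\rho_s,\pi_s}\,\partial_s\rho_s+\int\chi_{\rho_s,\pi_s}\,\partial_s\pi_s .
\]
The energy is \emph{stationary at the target} if $\psi_{\pi,\pi}$ is constant for every $\pi\in\XX$.
\end{definition}

Thus $\psi=\delta\EE/\delta\rho$ and $\chi=\delta\EE/\delta\pi$ are the first variations, each determined up to a constant. Stationarity holds whenever $\pi$ minimizes $\EE(\cdot;\pi)$. Regular energies include the $f$-divergences with smooth $f$, the R\'enyi and Fisher divergences, and the kernel Stein and maximum mean discrepancies with a Gaussian kernel. Smooth functions of finitely many regular energies are regular.

Quantities that are smooth along smooth families obey the usual rules of calculus. Directional derivatives commute and are linear in the direction. The derivative along a curve $u_t$ at $t=0$ depends only on its tangent, as one sees by writing $u_t=u_0+th_t$ and considering the family $u_0+th_r$.

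The Wasserstein gradient flow moves particles with velocity $-\nabla\psi$. The Stein gradient flow with kernel $\kappa$ moves them with velocity $-\int\kappa(\cdot,y)\nabla\psi(y)\rho(y)\dd y$. The Fisher--Rao gradient flow is $\partial_t\rho=-\rho(\psi-\E_\rho[\psi])$. It is convenient to use the log importance weight
\begin{equation}\label{eq:ell}
\ell=-\Phi-\log\rho\in\UU,\qquad Z=\int e^{\ell}\rho,\qquad \pi=e^{\ell}\rho/Z .
\end{equation}

\begin{example}\label{ex:two}
For $\KL[\rho\Vert\pi]=\log Z-\int\ell\rho$ we have $\nabla\psi=\nabla\Phi+\nabla\log\rho$. For the Fisher divergence $\int\rho|\nabla\ell|^2$ we have
\[
\psi=|\nabla\Phi|^2-2\Delta\Phi-|\nabla\log\rho|^2-2\Delta\log\rho .
\]
Neither velocity involves $Z$. The first uses one derivative of $\Phi$ and the second uses three.
\end{example}

\section{Choice of Energy Functionals: Pointwise Access}\label{sec:point}

In the simplest algorithms, a particle consults the target only at its own position.

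\begin{definition}[Pointwise Energy]
A regular energy is \emph{pointwise of order $k$} if, for each $\rho\in\XX$ and $\theta\in\R^d$, the vector $\nabla\psi_{\rho,\pi}(\theta)$ is the same for any two potentials whose derivatives of orders $0,\dots,k$ agree at $\theta$.
\end{definition}

The definition places no restriction on how the velocity depends on $\theta$ or on the whole function $\rho$. It is unchanged if the velocity is multiplied by an invertible matrix $P(\theta,\rho)$, so it also covers the affine invariant Wasserstein flows of \cite{CHHRS}.

\begin{theorem}\label{thm:point}
Let $d\ge1$, and let $\EE$ be a regular energy that is stationary at the target. Then $\EE$ is pointwise of order two if and only if there is a constant $a\in\R$ such that
\begin{equation}\label{eq:isKL}
\EE(\rho;\pi)=a\,\KL[\rho\Vert\pi]+\EE(\pi;\pi)\qquad\text{for all }\rho,\pi\in\XX .
\end{equation}
The statement is false with order three in place of order two.
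\end{theorem}

We prove this in Appendix~\ref{app:point}. The term $\EE(\pi;\pi)$ does not affect any gradient flow. So the only Wasserstein gradient flow of a regular energy that fixes the target, and that can be run from values, gradients and Hessians of $\Phi$ at the particle, is the Fokker--Planck equation of Langevin dynamics, up to a constant factor.

There is a corresponding threshold for Fisher--Rao flows. Suppose the birth-death rate $\psi$ equals $R_\rho(\theta,\Phi(\theta),\nabla\Phi(\theta))$ up to an additive constant, with $R_\rho$ differentiable. Then the energy is pointwise of order two, and \eqref{eq:isKL} holds. By Example~\ref{ex:two}, this fails if the rate may involve $\nabla^2\Phi$.

We now return to condition \eqref{eq:scale}.

\begin{corollary}\label{cor:scale}
For $\rho\in\XX$ and unnormalized targets $p=e^{-\Phi}$, let
\[
\EE(\rho;p)=H(\rho)+\int L\bigl(\theta,\rho(\theta),p(\theta),\nabla p(\theta)\bigr)\dd\theta,
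\]
where $H$ is any functional, $L$ is smooth, and the integral converges absolutely. Suppose that $\EE$, restricted to normalized targets, is regular and stationary at the target. Then \eqref{eq:scale} implies \eqref{eq:isKL}.
\end{corollary}

\begin{proof}
By \eqref{eq:scale}, the first variation may be computed with $p$ in place of $\pi$. Hence, for two targets and up to a constant,
\[
\psi_{\rho,\pi_1}-\psi_{\rho,\pi_2}=\partial_\rho L(\theta,\rho,p_1,\nabla p_1)-\partial_\rho L(\theta,\rho,p_2,\nabla p_2).
\]
The gradient of this function vanishes wherever $p_1$ and $p_2$ agree to second order. Theorem~\ref{thm:point} therefore applies.
\end{proof}

\begin{remark}
The corollary covers $f$-divergences with smooth $f$, and separable Bregman divergences with smooth generator that are regular on $\XX$. It also gives \cite[Theorem 3.1]{CHHRS} in full, even for continuous $f$. Indeed, let $\eta_\eps$ be a mollifier and put $f_\eps(x)=\int e^{-t}f(e^tx)\eta_\eps(t)\dd t$. Then $f_\eps$ is smooth, and
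\[
D_{f_\eps}[\rho\Vert c\pi]=\int D_f[\rho\Vert ce^{-t}\pi]\,\eta_\eps(t)\dd t
\]
inherits \eqref{eq:scale}. The corollary shows that $xf_\eps''(x)$ is constant. Thus $f_\eps$ lies in the span of $x\log x$, $x$ and $1$, and so does its locally uniform limit $f$.
\end{remark}

\section{Choice of Energy Functionals: Finitely Many Queries}\label{sec:query}

Fisher--Rao and Stein flows involve averages over $\rho$, which are estimated by evaluating $\Phi$ at random points. In this section we allow any procedure of that kind.

\subsection{The Query Model}

\begin{definition}[$n$-Query Estimator]
Fix $\rho\in\XX$ and $\theta\in\R^d$. An \emph{$n$-query estimator} is a randomized algorithm that knows $\rho$ and $\theta$, and whose random seed is independent of $\Phi$. It chooses at most $n$ points in turn, each depending on the seed and on earlier answers. At each point it receives the germ of $\Phi$, which includes the value and all derivatives. It then returns a number or a vector, integrable for each $\Phi$. The estimator is \emph{unbiased} for a quantity if its mean equals that quantity for every potential $\Phi$ of every $\pi\in\XX$.
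\end{definition}

A \emph{preconditioner} is a family of linear maps $\A_\rho$, independent of the target, from $\UU$ to scalar or vector functions on $\R^d$, such that the kernel of $\A_\rho$ consists of the constants. The inverse $M(\rho)^{-1}$ of a metric tensor is an example. We refer to
\begin{equation}\label{eq:three}
\A_\rho\psi=\nabla\psi,\qquad
\A_\rho\psi=\rho\,(\psi-\E_\rho[\psi]),\qquad
\A_\rho\psi=\int\kappa(\cdot,y)\nabla\psi(y)\rho(y)\dd y
\end{equation}
as the Wasserstein, Fisher--Rao and Stein preconditioners. Here $\kappa$ is continuous, with $\iint\kappa(x,y)u(x)u(y)>0$ for all nonzero $u\in C_c^\infty$.

\subsection{Diffeomorphism Invariant Energies}

We call $\EE$ \emph{diffeomorphism invariant} if $\EE(\varphi\#\rho;\varphi\#\pi)=\EE(\rho;\pi)$ for every diffeomorphism $\varphi$ of $\R^d$ for which both sides are defined. The data processing inequality, applied to $\varphi$ and to $\varphi^{-1}$, implies this property. For $d\ge2$, the first variation $\psi$ of a regular invariant energy belongs to $\UU$; see Lemma~\ref{lem:noether}.

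\begin{theorem}\label{thm:query}
Let $d\ge2$ and $n\ge1$, and let $\EE$ be a regular, diffeomorphism invariant energy. The following are equivalent.
\begin{enumerate}
\item[(i)] For some preconditioner, $(\A_\rho\psi_{\rho,\pi})(\theta)$ has an unbiased $n$-query estimator for every $\rho$ and $\theta$.
\item[(ii)] There are $a\in\R$ and a smooth symmetric function $\Psi:\R^n\to\R$, satisfying $\Psi(t_1+c,\dots,t_n+c)=\Psi(t_1,\dots,t_n)$ for all $c\in\R$, such that
\begin{equation}\label{eq:class}
\EE(\rho;\pi)=a\,\KL[\rho\Vert\pi]+\E\bigl[\Psi\bigl(\ell(Y_1),\dots,\ell(Y_n)\bigr)\bigr]
\end{equation}
for all $\rho,\pi\in\XX$, where $Y_1,\dots,Y_n$ are independent with law $\rho$.
\end{enumerate}
When these hold, $a$ and $\Psi$ are unique, and (i) holds for each preconditioner in \eqref{eq:three}, with nonadaptive queries of $\Phi$ and $\nabla\Phi$ only. In particular, one query suffices if and only if $\EE=a\,\KL+\mathrm{const}$.
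\end{theorem}

Appendix~\ref{app:query} contains the proof. The case $n=1$ extends \cite[Theorem 3.1]{CHHRS} from $f$-divergences to all regular invariant energies, and from formulas to randomized algorithms. For general $n$, the theorem shows that adaptivity, higher derivatives and the choice of metric do not enlarge the class of available energies.

\begin{example}
The log-variance loss $\mathrm{Var}_\rho(\ell)$ has $a=0$ and $\Psi=\frac12(t_1-t_2)^2$. The chi-squared divergence $\int\rho^2/\pi-1$ has $a=0$ and $\Psi=\cosh(t_1-t_2)-1$, so two queries suffice for it although it violates \eqref{eq:scale}. The gap $\log Z-\E\log\bigl(\frac1n\sum_ie^{\ell(Y_i)}\bigr)$ in the importance weighted bound has $a=1$ and $\Psi=\frac1n\sum_it_i-\log\bigl(\frac1n\sum_ie^{t_i}\bigr)$.
\end{example}

\begin{remark}
The assumption $d\ge2$ is needed. On the line, $\int(\ell')^2/\rho$ is regular, diffeomorphism invariant and pointwise of order three, so one query gives its Wasserstein velocity.
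\end{remark}

\begin{remark}
Diffeomorphism invariance cannot be weakened to affine invariance. Let $\rref$ be Gaussian, write $\hat\rho=\rho^2/\int\rho^2$, and take $\EE(\rho;\pi)=\KL[\hat\rho\Vert\hat\pi]$. This energy is regular, affine invariant and minimized at the target. With $w=\hat\rho/\rho$, its first variation is $\psi=-4w(\ell-\E_{\hat\rho}[\ell])$, so it is not a multiple of the KL divergence. Toss a fair coin, and return either $-8\nabla(w\ell)(\theta)$ or $8\ell(Y)\nabla w(\theta)$ with $Y\sim\hat\rho$. This is an unbiased one-query estimator of $\nabla\psi(\theta)$. The same example shows that pointwise access in Theorem~\ref{thm:point} cannot be replaced by access at one random point.
\end{remark}

\subsection{Minimax Bias for $f$-Divergences}

When no unbiased estimator exists, we may ask how small the bias can be. Let $f\in C^2(0,\infty)$ and put $m_f(x)=xf''(x)$. Fix $\rho$ and $\theta$. The Wasserstein velocity $-\nabla[f'(\rho/\pi)]$ of $D_f$ at $\theta$ is
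\begin{equation}\label{eq:vel}
v_\ell=m_f(x_\ell)\nabla\ell(\theta),\qquad
x_\ell=\frac{\rho(\theta)}{\pi(\theta)}=\int e^{\ell-\ell(\theta)}\rho .
\end{equation}
For $K>1$, let $\UU_K=\{\ell\in\UU:\sup|\ell-\ell(\theta)|\le\log K\}$. Let $\beta_n(f,K)$ be the infimum of the numbers $\beta$ for which some $n$-query estimator $\hat v$ satisfies
\begin{equation}\label{eq:bias}
|\E[\hat v]-v_\ell|\le\beta\,|\nabla\ell(\theta)|\qquad\text{for all }\ell\in\UU_K .
\end{equation}
Thus the bias is measured relative to the velocity of the KL flow.

\begin{theorem}\label{thm:bias}
For all $d\ge1$, $n\ge1$ and $K>1$,
\[
\beta_n(f,K)=\min_{\deg P\le n-1}\ \max_{1/K\le x\le K}|xf''(x)-P(x)| ,
\]
where $P$ ranges over real polynomials. In particular, $v_\ell$ has an unbiased $n$-query estimator if and only if $f$ is the sum of a multiple of $x\log x$ and a polynomial of degree at most $n$.
\end{theorem}

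This is proved in Appendix~\ref{app:bias}.

\begin{example}
For $\KL[\pi\Vert\rho]$ we have $f(x)=-\log x$ and $m_f(x)=1/x$. By a formula of Chebyshev \cite{Ach}, for $c>1$ the uniform distance on $[-1,1]$ from $1/(c-t)$ to the polynomials of degree at most $k$ is $(c-\sqrt{c^2-1})^k/(c^2-1)$. A change of variable gives
\[
\beta_n(f,K)=\frac{K-K^{-1}}{2}\Bigl(\frac{K-1}{K+1}\Bigr)^{n-1}.
\]
So the number of queries needed for a bias of at most one is asymptotic to $\frac12K\log K$ as $K\to\infty$.
\end{example}

\section{Conclusions}\label{sec:concl}

The special role of the KL divergence in sampling does not depend on a prior choice of a family of divergences. It is the only regular energy, stationary at the target, whose Wasserstein flow needs only second-order information at the particle. For $d\ge2$, it is also the only regular diffeomorphism invariant energy whose gradient, in any metric, can be estimated without bias from one query. With $n$ queries, the invariant alternatives are exactly the energies \eqref{eq:class}.

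Our model assumes that the metric is independent of the target and that the number of queries is bounded. It does not account for variance. It would be useful to know which choices of $\Psi$ give the best balance between the variance of the estimator and the convergence rate of the flow.

\appendix

\section{Uniqueness of the KL Divergence Under Pointwise Access}\label{app:point}

\subsection{Preliminaries}
In this subsection $\EE$ is regular, stationary at the target and pointwise of order two. Write $g_{\rho,\Phi}=\nabla\psi_{\rho,\pi}$. Since $g_{\rho,\Phi+c}=g_{\rho,\Phi}$, the vector $g_{\rho,\Phi}(\theta)$ depends on $\Phi$ only through $\nabla\Phi(\theta)$ and $\nabla^2\Phi(\theta)$.

We write $\LL h=D_hg$ for the derivative with respect to $\Phi$ in the direction $h\in\UU$, and $\partial_\sigma$ for the derivative with respect to $\rho$ in the direction $\sigma$. Throughout, $S$ and $\tilde S$ are smooth compactly supported vector fields, and
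\[
\sigma=-\nabla\cdot S,\qquad\tilde\sigma=-\nabla\cdot\tilde S .
\]
On a given ball, $\sigma$ can be any prescribed smooth function: integrate in $\theta_1$ and apply a cutoff. We have $\partial_\sigma\EE=\int S\cdot g$, so equality of mixed partial derivatives gives
\begin{equation}\label{eq:helm}
\int S\cdot\partial_{\tilde\sigma}g=\int\tilde S\cdot\partial_\sigma g\qquad\text{at every }(\rho,\Phi).
\end{equation}

We first find the form of $\LL$. We then determine $\LL$ when $\rho=\pi$. Finally we show that $\rho$ can be altered to match $\pi$ to second order at chosen points, up to constant factors, without changing the relevant coefficients there.

\begin{lemma}\label{lem:form}
The map $\LL$ is a differential operator whose coefficients at $\theta$ depend on $\Phi$ only through $\nabla\Phi(\theta)$ and $\nabla^2\Phi(\theta)$. It has the form
\begin{equation}\label{eq:form}
\LL h=\alpha\nabla h+\nabla(b\cdot\nabla h),
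\end{equation}
where the function $\alpha=\alpha_{\rho,\Phi}$ and the vector field $b=b_{\rho,\Phi}$ are smooth in $(s,\theta)$ along smooth families. If $d\ge2$, then $\alpha$ is constant in $\theta$.
\end{lemma}

\begin{proof}
The linear map $h\mapsto\LL h(\theta)$ vanishes when $\nabla h(\theta)=0$ and $\nabla^2h(\theta)=0$. So $\LL$ is a differential operator of order at most two, with no term of order zero. Its coefficients are found by applying it to cut-off polynomials. This gives their smoothness and their dependence on $\Phi$.

Let $Q(\xi)\in\R^d$ be the quadratic form obtained by replacing $\partial_j\partial_kh$ by $\xi_j\xi_k$ in the second-order part of $\LL$. The curl of $\LL h$ vanishes for all $h$. Its third-order terms give $\xi_iQ_j(\xi)=\xi_jQ_i(\xi)$, and hence $Q(\xi)=(b\cdot\xi)\xi$ with $b_i=Q_i(e_i)$. Therefore $\LL h-\nabla(b\cdot\nabla h)=A\nabla h$ for a matrix field $A$. This field is again curl free, so $\xi_i(A\xi)_j=\xi_j(A\xi)_i$, and $A=\alpha I$. For $d=1$ the forms of $Q$ and $A$ are automatic. For $d\ge2$ we also obtain $\dd\alpha\wedge\dd h=0$ for all $h$, so $\alpha$ is constant.
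\end{proof}

Integration by parts gives
\begin{equation}\label{eq:parts}
\int S\cdot\LL h=\int(\alpha S+\sigma b)\cdot\nabla h .
\end{equation}

\begin{lemma}\label{lem:diag}
If $\Phi=-\log\rho$, then $b=0$ and $\alpha$ is constant in $\theta$.
\end{lemma}

\begin{proof}
Stationarity says that $g_{\rho,-\log\rho}=0$ for all $\rho$. Differentiating in the direction $\tilde\sigma$ gives $\partial_{\tilde\sigma}g=\LL(\tilde\sigma/\rho)$. By \eqref{eq:helm} and \eqref{eq:parts}, the bilinear form
\[
\mathcal B(S,\tilde S)=\int(\alpha S+\sigma b)\cdot\nabla(\tilde\sigma/\rho)
\]
is symmetric. Extend it bilinearly to complex fields. For a unit vector $\xi$, a real $\eta\in C_c^\infty$ and $\tau\in\R$, take
\[
S=\eta\,\xi\,e^{i\tau\xi\cdot\theta},\qquad\tilde S=\eta\,\xi\,e^{-i\tau\xi\cdot\theta}.
\]
Then $\mathcal B(S,\tilde S)$ is a polynomial in $\tau$, and the coefficient of $\tau^3$ is $-i\int\eta^2(b\cdot\xi)/\rho$. By symmetry the polynomial is even. As $\eta$ and $\xi$ are arbitrary, $b=0$.

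It remains to treat $\alpha$ when $d=1$. In that case $\mathcal B(S,\tilde S)=\int(\alpha S)'\tilde S'/\rho$, so symmetry gives $\int\alpha'(S\tilde S'-\tilde SS')/\rho=0$. With the fields above and $\xi=\tau=1$, this reads $\int\alpha'\eta^2/\rho=0$. Hence $\alpha'=0$.
\end{proof}

\begin{lemma}\label{lem:off}
At every $(\rho,\Phi)$, if $S(x)=0$ and $\sigma(x)=0$, then $\partial_\sigma\alpha(x)=0$ and $\partial_\sigma b(x)=0$.
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:helm} with respect to $\Phi$ in the direction $h$, and use \eqref{eq:parts}. We obtain $\int W\cdot\nabla h=0$ for all $h$, where
\[
W=(\partial_{\tilde\sigma}\alpha)S+\sigma\,\partial_{\tilde\sigma}b-(\partial_\sigma\alpha)\tilde S-\tilde\sigma\,\partial_\sigma b .
\]
Thus $W$ is compactly supported and divergence free.

If $d=1$, then $W=0$. At $x$ this says $\partial_\sigma\alpha(x)\tilde S(x)+\tilde\sigma(x)\partial_\sigma b(x)=0$. Since $\tilde S(x)$ and $\tilde\sigma(x)$ are arbitrary, the claim follows.

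If $d\ge2$, then $\alpha$ is constant in $\theta$, and $\nabla\cdot W=0$ becomes
\begin{equation}\label{eq:div}
\sigma\,(\nabla\cdot\partial_{\tilde\sigma}b-\partial_{\tilde\sigma}\alpha)+\nabla\sigma\cdot\partial_{\tilde\sigma}b
=\tilde\sigma\,(\nabla\cdot\partial_\sigma b-\partial_\sigma\alpha)+\nabla\tilde\sigma\cdot\partial_\sigma b .
\end{equation}
At a point where $\sigma$ and $\nabla\sigma$ vanish, the left side is zero, while $\tilde\sigma$ and $\nabla\tilde\sigma$ are arbitrary. At every such point, therefore,
\begin{equation}\label{eq:two}
\partial_\sigma b=0\qquad\text{and}\qquad\nabla\cdot\partial_\sigma b=\partial_\sigma\alpha .
\end{equation}
By the first identity and linearity in $\sigma$, we have $\partial_\sigma b=\sigma c+R\nabla\sigma$ for a smooth vector field $c$ and a smooth matrix field $R$. The second identity, at a point outside the support of $\sigma$, shows that the constant $\partial_\sigma\alpha$ is zero. At an arbitrary point where $\sigma$ and $\nabla\sigma$ vanish, it then gives $\sum_{i,j}R_{ij}\partial_i\partial_j\sigma=0$. So $R$ is antisymmetric.

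On the other hand, at a point where $\sigma=\tilde\sigma=0$, equation \eqref{eq:div} reads $\nabla\sigma\cdot R\nabla\tilde\sigma=\nabla\tilde\sigma\cdot R\nabla\sigma$. So $R$ is symmetric. Hence $R=0$, and $\partial_\sigma b(x)=\sigma(x)c(x)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:point}}

\begin{proof}
Example~\ref{ex:two} shows that \eqref{eq:isKL} is pointwise of order two. It also shows that the Fisher divergence, which is minimized at the target, is pointwise of order three and is not of the form \eqref{eq:isKL}. It remains to derive \eqref{eq:isKL} when $\EE$ is pointwise of order two.

\smallskip\noindent\textbf{Step 1 (Matching the target at two points).}
Fix $\rho$, $\Phi$ and two points $x\ne y$. For $z\in\{x,y\}$, let $P_z$ be the second-order Taylor polynomial at $z$ of $\rho(z)e^{\Phi(z)-\Phi}-\rho$. Then $P_z(z)=0$. The field
\[
V_z(\theta)=-e_1\int_{z_1}^{\theta_1}P_z(t,\theta_2,\dots,\theta_d)\dd t
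\]
satisfies $-\nabla\cdot V_z=P_z$ and $V_z=O(|\theta-z|^2)$ near $z$. Let $\zeta\in C_c^\infty$ equal one near the origin, and set
\[
S(\theta)=\sum_{z\in\{x,y\}}\zeta\Bigl(\frac{\theta-z}{\eps}\Bigr)V_z(\theta).
\]
Then $\sup|\sigma|=O(\eps)$. So for small $\eps$ we have $\rho+s\sigma\in\XX$ for $|s|\le2$, and both $S$ and $\sigma$ vanish at $x$ and $y$.

Put $\bar\rho=\rho+\sigma$ and $\bar\Phi=-\log\bar\rho$. By construction, $\bar\Phi$ and $\Phi$ have the same gradient and Hessian at $x$ and $y$. Applying Lemma~\ref{lem:off} along $\rho+s\sigma$ gives
\begin{equation}\label{eq:match}
\alpha_{\rho,\Phi}(z)=\alpha_{\bar\rho,\Phi}(z),\qquad b_{\rho,\Phi}(z)=b_{\bar\rho,\Phi}(z),\qquad z\in\{x,y\}.
\end{equation}

\smallskip\noindent\textbf{Step 2 (The velocity).}
The components of $b$ are coefficients of $\LL$. By \eqref{eq:match} and Lemmas~\ref{lem:form} and~\ref{lem:diag}, we get $b_{\rho,\Phi}(x)=b_{\bar\rho,\bar\Phi}(x)=0$. Thus $b$ vanishes identically for all $(\rho,\Phi)$. By \eqref{eq:form}, $\alpha$ is then itself a coefficient of $\LL$, and the same reasoning gives
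\[
\alpha_{\rho,\Phi}(x)=\alpha_{\bar\rho,\bar\Phi}(x)=\alpha_{\bar\rho,\bar\Phi}(y)=\alpha_{\rho,\Phi}(y).
\]
So $\alpha$ is constant in $\theta$ in every dimension. Any two potentials have the same gradient and Hessian outside a compact set, so $\alpha$ does not depend on $\Phi$ either. Write $\alpha=a(\rho)$. Integrating $\LL h=a(\rho)\nabla h$ along the segment from $-\log\rho$ to $\Phi$ yields
\begin{equation}\label{eq:g}
g_{\rho,\Phi}=a(\rho)\,\nabla(\Phi+\log\rho).
\end{equation}

\smallskip\noindent\textbf{Step 3 (The factor is constant).}
Let $\rho_0,\rho_1\in\XX$ and $\rho_s=(1-s)\rho_0+s\rho_1$. Choose a nonzero $h\in C_c^\infty$ with $\int h(\rho_1-\rho_0)=0$, and then $\tilde S$ with $\int h\tilde\sigma=1$. Let $\pi$ and $\pi'$ have potentials $\Phi$ and $\Phi+h$, and for small $r$ put
\[
J(s,r)=\EE(\rho_s+r\tilde\sigma;\pi')-\EE(\rho_s+r\tilde\sigma;\pi).
\]
By \eqref{eq:g}, $\partial_sJ=0$ and $\partial_rJ=a(\rho_s+r\tilde\sigma)$. Hence $a(\rho_s)$ is independent of $s$, and $a$ is a constant.

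Now \eqref{eq:g} shows that $\EE(\cdot;\pi)-a\,\KL[\cdot\Vert\pi]$ has zero derivative along the segment from $\pi$ to $\rho$. This proves \eqref{eq:isKL}.
\end{proof}

\section{Classification of Diffeomorphism Invariant Energies}\label{app:query}

\subsection{Preliminaries}
Fix $\rho\in\XX$ and describe the unnormalized target by $\ell\in\UU$, as in \eqref{eq:ell}. A query of $\Phi$ is equivalent to a query of $\ell$. We write $\psi_\ell$ and $\chi_\ell$ for the first variations, and $D_h$ now denotes differentiation with respect to $\ell$. The first lemma is the standard degree bound for decision trees \cite{NS}.

\begin{lemma}\label{lem:tree}
Let $d\ge1$, let $\ell\in\UU$, and let $h_1,\dots,h_N\in C_c^\infty$ have pairwise disjoint supports. The mean output of an $n$-query estimator on the input $\ell+\sum_i\eps_ih_i$ is a multilinear polynomial of degree at most $n$ in $\eps\in\{0,1\}^N$.
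\end{lemma}

\begin{proof}
The germ at any point depends on at most one $\eps_i$. For a fixed seed, the estimator is therefore a decision tree of depth at most $n$ in these variables. The indicator of each leaf is a product of at most $n$ factors $\eps_i$ or $1-\eps_i$, so the output has degree at most $n$. The functions of degree at most $n$ form a linear subspace of the functions on $\{0,1\}^N$, so the mean has the same property.
\end{proof}

For the rest of this appendix $d\ge2$. Let $\CC$ be the linear space of functionals $G:\UU\to\R$, smooth along smooth families, such that
\[
D_hG(\ell)=\int q_\ell\,h\,\rho\quad\text{for all }h\in\UU,\qquad\dd q_\ell\wedge\dd\ell=0,
\]
for some map $\ell\mapsto q_\ell\in\UU$ that takes smooth families to smooth families. The space $\CC$ contains $\KL(\ell)=\log Z-\int\ell\rho$. It also contains
\[
I_\Psi(\ell)=\E\bigl[\Psi(\ell(Y_1),\dots,\ell(Y_k))\bigr]
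\]
for every smooth $\Psi:\R^k\to\R$. Indeed, in both cases $q_\ell$ is, for fixed $\ell$, the composition of a smooth function with $\ell$.

\begin{lemma}\label{lem:noether}
Let $\EE$ be regular and diffeomorphism invariant, and put $F(\ell)=\EE(\rho;e^\ell\rho/Z)$. Then $\nabla\psi_\ell$ vanishes wherever $\nabla\ell$ does, and $\psi_\ell\in\UU$. Moreover $F\in\CC$, and the corresponding $q_\ell$ satisfies
\begin{equation}\label{eq:psiq}
\nabla\psi_\ell=-e^{\ell}\,\nabla(e^{-\ell}q_\ell).
\end{equation}
\end{lemma}

\begin{proof}
Differentiate the invariance identity along the flow of a smooth compactly supported vector field $V$. This gives $\int(\rho\nabla\psi_\ell+\pi\nabla\chi_\ell)\cdot V=0$. Hence
\begin{equation}\label{eq:noether}
\nabla\psi_\ell=-Z^{-1}e^\ell\,\nabla\chi_\ell .
\end{equation}
Taking the curl, we find $\dd\ell\wedge\dd\chi_\ell=0$ for all $\ell$. Differentiate this identity in the direction $h$ and evaluate at a point where $\dd\ell=0$. We get $\dd h\wedge\dd\chi_\ell=0$ there, for every $h$. Since $d\ge2$, it follows that $\nabla\chi_\ell$, and hence $\nabla\psi_\ell$, vanishes at that point.

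The complement of a ball is connected, so $\psi_\ell$ and $\chi_\ell$ are constant outside any ball that contains the support of $\nabla\ell$. Normalize $\chi_\ell$ by $\int\chi_\ell\,\pi=0$. Then $\ell\mapsto\chi_\ell$ takes smooth families to smooth families in $\UU$. Since $D_h\pi=(h-\E_\pi[h])\pi$, we have $D_hF=\int q_\ell h\rho$ with $q_\ell=e^\ell\chi_\ell/Z$. This function satisfies $\dd q_\ell\wedge\dd\ell=0$, and \eqref{eq:noether} becomes \eqref{eq:psiq}.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\Omega\subset\R^d$ be open and connected, let $\ell_0\in\UU$, and let $\mathcal V=\ell_0+C_c^\infty(\Omega)$. For $\ell\in\mathcal V$, let $r_\ell$ be a function on $\Omega$, smooth in $(s,\theta)$ along smooth families. Suppose that $r_\ell(x)$ depends on $\ell$ only through its germ at $x$, and that $\dd r_\ell\wedge\dd\ell=0$. Then there is a smooth $\gamma:\R\to\R$ such that $r_\ell=\gamma\circ\ell$ on $\Omega$ for all $\ell\in\mathcal V$.
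\end{lemma}

\begin{proof}
We claim that $D_hr_\ell(x)=0$ whenever $h\in C_c^\infty(\Omega)$ and $h(x)=0$.

Suppose first that $\nabla\ell(x)\ne0$. Choose coordinates $y$ near $x$, ranging over an open cube, with $y_1=\ell$. On this chart $r_\ell=R(\ell)$ for a smooth function $R$. By locality, we may multiply $h$ by a cutoff and assume that it has compact support in the chart. Differentiating $\dd r_\ell\wedge\dd\ell=0$ in the direction $h$ gives
\[
\dd\bigl(D_hr_\ell-R'(\ell)h\bigr)\wedge\dd\ell=0 .
\]
So $D_hr_\ell-R'(\ell)h$ is constant on each slice $\{y_1=\mathrm{const}\}$. By locality it vanishes outside the support of $h$, and every slice contains such points because $d\ge2$. Hence $D_hr_\ell(x)=R'(\ell(x))h(x)=0$. If $\nabla\ell(x)=0$, apply this to $\ell+\eps u$, where $u\in C_c^\infty(\Omega)$ and $\nabla u(x)\ne0$, and let $\eps\to0$. The claim follows.

Integrating along segments in $\mathcal V$, we see that $r_\ell(x)=\gamma(x,\ell(x))$ for some function $\gamma$ on $\Omega\times\R$. This function is smooth, as one sees from a smooth family $\ell_t$ that equals $t$ on a small ball. The hypothesis now says that $\nabla_x\gamma(x,\ell(x))$ and $\nabla\ell(x)$ are linearly dependent. Since $\ell(x)$ and $\nabla\ell(x)$ are arbitrary, $\nabla_x\gamma=0$. As $\Omega$ is connected, $\gamma$ does not depend on $x$.
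\end{proof}

Call a tuple of functions in $C_c^\infty$ \emph{separated} if they are supported in pairwise disjoint closed balls. The complement of finitely many such balls is connected. Say that $G\in\CC$ has \emph{degree at most $k$} if $D_{h_0}\cdots D_{h_k}G$ vanishes on $\UU$ for every separated tuple $(h_0,\dots,h_k)$.

\begin{lemma}\label{lem:rep}
If $G\in\CC$ has degree at most $k$, then $G=I_\Psi$ for a unique smooth symmetric $\Psi:\R^k\to\R$.
\end{lemma}

\begin{proof}
We prove existence by induction on $k$. If $k=0$, then $q_\ell=0$ and $G$ is constant. Let $k\ge1$. For $h_1,\dots,h_k$ supported in disjoint closed balls $B_1,\dots,B_k$, put
\[
T_\ell[h_1,\dots,h_k]=D_{h_1}\cdots D_{h_k}G(\ell).
\]
By the degree bound, $D_{h_1}\cdots D_{h_k}q_\ell$ vanishes outside $\bigcup_iB_i$. So $D_hT_\ell=0$ for every $h\in\UU$ that vanishes on $\bigcup_iB_i$. In other words, $T_\ell[h_1,\dots,h_k]$ depends only on the restriction of $\ell$ to these balls.

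Fix $\ell_0\in\UU$ and $h_2,\dots,h_k$. Let $\Omega$ be the complement of $B_2\cup\dots\cup B_k$, and for $\ell\in\ell_0+C_c^\infty(\Omega)$ let $r_\ell=D_{h_2}\cdots D_{h_k}q_\ell$ on $\Omega$. Then $T_\ell=\int r_\ell h_1\rho$ for $h_1$ supported in any closed ball in $\Omega$. By the previous paragraph, $r_\ell(x)$ depends only on the germ of $\ell$ at $x$. Also $\dd r_\ell\wedge\dd\ell=0$ on $\Omega$, because $h_2,\dots,h_k$ vanish there. Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:one}
T_\ell[h_1,\dots,h_k]=\int\gamma(\ell(x))\,h_1(x)\rho(x)\dd x ,
\end{equation}
where $\gamma$ depends only on $\ell_0$ and $h_2,\dots,h_k$. In particular, $\gamma(t)=T_\ell[\eta,h_2,\dots,h_k]$ whenever $\int\eta\rho=1$, the function $\eta$ is supported in a closed ball of $\Omega$ on which $\ell=t$, and $\ell=\ell_0$ on $B_2,\dots,B_k$. The same statements hold in each of the $k$ arguments.

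Now define
\[
\Gamma(t_1,\dots,t_k)=T_\ell[\eta_1,\dots,\eta_k],
\]
where $(\eta_i)$ is separated, $\int\eta_i\rho=1$, and $\ell=t_i$ on the $i$th ball. By the last observation, one ball and its function $\eta_i$ may be replaced by any other such pair that avoids the remaining balls. Any two configurations are connected by such moves through a third that is disjoint from both. So $\Gamma$ is independent of the choices, and hence symmetric. It is smooth, since we may take $\ell=\sum_it_i\zeta_i$ with fixed cutoffs $\zeta_i$. Applying \eqref{eq:one} in each argument in turn, we obtain, for every $\ell$ and every separated tuple,
\begin{equation}\label{eq:kernel}
T_\ell[h_1,\dots,h_k]=\E\Bigl[\Gamma(\ell(Y_1),\dots,\ell(Y_k))\prod_{i=1}^kh_i(Y_i)\Bigr].
\end{equation}

Let $\Psi_k(t)=\frac1{k!}\int_0^{t_1}\cdots\int_0^{t_k}\Gamma$, which is smooth and symmetric. In $D_{h_1}\cdots D_{h_k}I_{\Psi_k}$, every term in which two derivatives act on the same variable vanishes, because $h_ih_j=0$ for $i\neq j$. The remaining $k!$ terms add up to \eqref{eq:kernel}. So $G-I_{\Psi_k}\in\CC$ has degree at most $k-1$. By induction it equals $I_{\Psi'}$ for a function $\Psi'$ of $k-1$ variables. Regarding $\Psi'$ as a function of $k$ variables and symmetrizing completes the proof of existence.

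For uniqueness, suppose that $I_\Psi=0$ on $\UU$. Simple functions are bounded almost everywhere limits of elements of $\UU$, so $I_\Psi$ also vanishes on them. Take one with values $t_1,\dots,t_k$ on sets of $\rho$-mass $p_1,\dots,p_k$. Then $I_\Psi$ is a homogeneous polynomial in $p$ that vanishes on the simplex, and hence identically. The coefficient of $p_1\cdots p_k$ is $k!\,\Psi(t_1,\dots,t_k)$, so $\Psi=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}

\begin{proof}
Assume (i). Fix $\rho$, and let $F$ and $q_\ell$ be as in Lemma~\ref{lem:noether}. Write
\[
z_\ell(h)=D_hZ=\int he^\ell\rho,\qquad U_\ell[h_0,\dots,h_n]=D_{h_0}\cdots D_{h_n}F(\ell).
\]
We shall show that, on separated tuples, $U$ is a constant multiple of the corresponding derivative of $\log Z$.

\smallskip\noindent\textbf{Step 1 (Consequence of the query bound).}
Let $h_1,\dots,h_n$ be supported in disjoint closed balls, let $\Omega$ be the complement of these balls, and let $x\in\Omega$. Choose $u\in C_c^\infty(\Omega)$ with $\nabla(\ell+u)(x)=0$. For $t\in\R^n$, consider the alternating sum
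\[
w=\sum_{\eps\in\{0,1\}^{n+1}}(-1)^{\eps_0+\dots+\eps_n}\,\psi_{\ell+\eps_0u+\sum_{i=1}^n\eps_it_ih_i}.
\]
By (i) and Lemma~\ref{lem:tree}, the value of $\A_\rho w$ at any point is an $(n+1)$-fold difference of a polynomial of degree at most $n$. So $\A_\rho w=0$, and $w$ is constant.

In the identity $\nabla w(x)=0$, the terms with $\eps_0=1$ vanish by Lemma~\ref{lem:noether}. Dividing the rest by $t_1\cdots t_n$ and letting $t\to0$ gives $D_{h_1}\cdots D_{h_n}\nabla\psi_\ell(x)=0$. The $h_i$ vanish on $\Omega$, so \eqref{eq:psiq} shows that $e^{-\ell}D_{h_1}\cdots D_{h_n}q_\ell$ is constant on $\Omega$. Call this constant $c_\ell(h_1,\dots,h_n)$. Then
\begin{equation}\label{eq:factor}
U_\ell[h,h_1,\dots,h_n]=c_\ell(h_1,\dots,h_n)\,z_\ell(h)
\end{equation}
for every $h\in\UU$ that vanishes on the $n$ balls.

\smallskip\noindent\textbf{Step 2 (Factorization).}
Let $(h_0,\dots,h_n)$ and $(\eta_0,\dots,\eta_n)$ be supported in $2n+2$ disjoint closed balls, with $z_\ell(\eta_i)=1$. Using \eqref{eq:factor} and the symmetry of $U$, we may replace each $h_i$ by $\eta_i$ in turn. This gives
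\begin{equation}\label{eq:lambda}
U_\ell[h_0,\dots,h_n]=\lambda(\ell)\prod_{i=0}^nz_\ell(h_i),\qquad\lambda(\ell)=U_\ell[\eta_0,\dots,\eta_n].
\end{equation}
Comparing two choices of $(\eta_i)$ with a third that is disjoint from both shows that $\lambda(\ell)$ is independent of the choice. So \eqref{eq:lambda} holds for all separated tuples. Taking fixed nonzero $h_i\ge0$ in \eqref{eq:lambda}, we see that $\lambda$ is smooth along smooth families.

\smallskip\noindent\textbf{Step 3 (The logarithmic term).}
We claim that $D_h\lambda(\ell)=0$ whenever $h\in\UU$ and $z_\ell(h)=0$. Suppose first that $h$ vanishes on some open ball. Choose nonzero functions $h_0,\dots,h_n\ge0$ supported in disjoint closed balls inside it. For all $t$ we have $z_{\ell+th_0}(h)=z_\ell(h)=0$, so $U_{\ell+th_0}[h,h_1,\dots,h_n]=0$ by \eqref{eq:factor}. Differentiate in $t$ and exchange the order of the derivatives. Since $D_hz_\ell(h_i)=0$, we get
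\[
0=D_hU_\ell[h_0,\dots,h_n]=D_h\lambda(\ell)\prod_{i=0}^nz_\ell(h_i).
\]
This proves the claim for such $h$. In general, choose $h'\in C_c^\infty$ that agrees with $h$ on a ball and has $z_\ell(h')=0$. Both $h'$ and $h-h'$ vanish on some ball, and the claim follows by linearity.

Consequently $D_h(\lambda Z^{n+1})=0$ at $\ell$ whenever $z_\ell(h)=0$. Moreover $F(\ell+c)=F(\ell)$, so \eqref{eq:lambda} gives $\lambda(\ell+c)=e^{-(n+1)c}\lambda(\ell)$. Hence the derivative of $\lambda Z^{n+1}$ also vanishes in the direction $h=1$. These directions span $\UU$, so $\lambda Z^{n+1}$ is constant on $\UU$. Write this constant as $(-1)^nn!\,a$.

\smallskip\noindent\textbf{Step 4 (The representation).}
For a separated tuple and $n\ge1$,
\begin{equation}\label{eq:dKL}
D_{h_0}\cdots D_{h_n}\KL(\ell)=(-1)^nn!\,Z^{-n-1}\prod_{i=0}^nz_\ell(h_i).
\end{equation}
So $F-a\,\KL\in\CC$ has degree at most $n$. By Lemma~\ref{lem:rep}, it equals $I_\Psi$ for a unique smooth symmetric $\Psi$. Both $F$ and $\KL$ are unchanged under $\ell\mapsto\ell+c$, so uniqueness gives the translation invariance of $\Psi$. The number $a$ is also unique, because every $I_\Psi$ has degree at most $n$ while \eqref{eq:dKL} is not identically zero.

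This proves \eqref{eq:class} for the fixed $\rho$ and all $\pi$. To pass to other densities, we use the following case of the theorem of Greene and Shiohama \cite{GS}: on a connected oriented noncompact manifold without boundary, two smooth positive volume forms with the same finite total volume are related by a diffeomorphism. Given $\rho',\pi'\in\XX$, choose $\varphi$ with $\varphi\#\rho'=\rho$. Then $(\varphi\#\pi')/\rho=(\pi'/\rho')\circ\varphi^{-1}$ is constant outside a compact set, so $\varphi\#\pi'\in\XX$. Both sides of \eqref{eq:class} are diffeomorphism invariant, and the identity holds at $(\rho,\varphi\#\pi')$. It therefore holds at $(\rho',\pi')$. This proves (ii).

\smallskip\noindent\textbf{Step 5 (The converse).}
Assume (ii), and put $H(t)=-at_1+n(\Psi-\partial_1\Psi)(t)$. At fixed $\Phi$, a variation $\sigma$ of $\rho$ changes $\ell$ by $-\sigma/\rho$. Hence, up to a constant,
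\[
\psi(\theta)=\E\bigl[H(\ell(\theta),\ell(Y_2),\dots,\ell(Y_n))\bigr].
\]
It follows that
\[
\hat g(\theta)=\partial_1H(\ell(\theta),\ell(Y_2),\dots,\ell(Y_n))\,\nabla\ell(\theta)
\]
is unbiased for $\nabla\psi(\theta)$, and that $\kappa(\theta,Y_1)\hat g(Y_1)$ is unbiased in the Stein case. In the Fisher--Rao case, toss a fair coin and return one of
\[
2\rho(\theta)H(\ell(\theta),\ell(Y_2),\dots,\ell(Y_n)),\qquad-2\rho(\theta)H(\ell(Y_1),\dots,\ell(Y_n)).
\]
Each estimator makes $n$ nonadaptive queries of $\Phi$ and $\nabla\Phi$, and is bounded for each $\ell\in\UU$. Finally, a translation invariant function of one variable is constant, which gives the assertion for $n=1$.
\end{proof}

\section{Minimax Bias for $f$-Divergences}\label{app:bias}

\subsection{Proof of Theorem~\ref{thm:bias}}

\begin{proof}
\textbf{Step 1 (Upper bound).}
Let $P(x)=\sum_{j=0}^{n-1}c_jx^j$. Query $\theta$ and independent points $Y_1,\dots,Y_{n-1}\sim\rho$, and return
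\begin{equation}\label{eq:est}
\hat v=\nabla\ell(\theta)\sum_{j=0}^{n-1}c_j\prod_{i=1}^je^{\ell(Y_i)-\ell(\theta)} .
\end{equation}
By \eqref{eq:vel}, $\E[\hat v]=P(x_\ell)\nabla\ell(\theta)$. For $\ell\in\UU_K$ we have $x_\ell\in[1/K,K]$. So \eqref{eq:bias} holds with $\beta=\max_{[1/K,K]}|m_f-P|$.

\smallskip\noindent\textbf{Step 2 (Lower bound).}
Suppose that an $n$-query estimator satisfies \eqref{eq:bias}, and let $\delta>0$ be small. Let $B$ be a closed ball centered at $\theta$, of $\rho$-mass at most $\delta$. We choose the following functions.
\begin{itemize}
\item A function $\ell_0\in\UU$ with values in $[-\log K,0]$, equal to $0$ near $\theta$ and to $-\log K$ outside $B$.
\item A function $h_0\in C_c^\infty$, supported where $\ell_0=0$, with $h_0(\theta)=0$, $\nabla h_0(\theta)=e_1$ and $|h_0|\le\log K$.
\item Functions $h_1,\dots,h_N\in C_c^\infty$ with values in $[0,2\log K]$, supported in disjoint closed cubes outside $B$, each of $\rho$-mass at most $\delta$. We require the sets $\{h_i=2\log K\}$ to have total $\rho$-mass at least $1-2\delta$.
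\end{itemize}
All the functions $\ell=\ell_0+\sum_{i=0}^N\eps_ih_i$, with $\eps_i\in\{0,1\}$, belong to $\UU_K$.

By Lemma~\ref{lem:tree}, the first component of $\E[\hat v]$ is a multilinear polynomial of degree at most $n$ in $(\eps_0,\dots,\eps_N)$. When $\eps_0=0$ we have $\nabla\ell(\theta)=0$, so this polynomial vanishes by \eqref{eq:bias}. It therefore equals $\eps_0A(\eps_1,\dots,\eps_N)$, where $A$ has degree at most $n-1$. Taking $\eps_0=1$ in \eqref{eq:bias} gives
\begin{equation}\label{eq:Abound}
|A(\eps_1,\dots,\eps_N)-m_f(x_\ell)|\le\beta .
\end{equation}

Now let $\eps_1,\dots,\eps_N$ be independent Bernoulli variables with mean $p\in[0,1]$, and put $x(p)=(1-p)/K+pK$. The mean of $A$ is a polynomial of degree at most $n-1$ in $p$, which we write as $P_\delta(x(p))$. The random variable $x_\ell=\int e^\ell\rho$ takes values in $[1/K,K]$, and its mean is within $2K\delta$ of $x(p)$. It is affine in the $\eps_i$, and the coefficient of $\eps_i$ lies between zero and $K$ times the mass of the $i$th cube. So its variance is at most $K^2\delta$.

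Since $m_f$ is uniformly continuous on $[1/K,K]$, it follows that $\E[m_f(x_\ell)]\to m_f(x(p))$ as $\delta\to0$, uniformly in $p$. Averaging \eqref{eq:Abound} gives
\[
\max_{[1/K,K]}|P_\delta-m_f|\le\beta+o(1)\qquad(\delta\to0),
\]
which is the lower bound.

\smallskip\noindent\textbf{Step 3 (Unbiased estimators).}
If an unbiased $n$-query estimator exists, then $\beta_n(f,K)=0$ for every $K$. So $xf''(x)$ is a polynomial of degree at most $n-1$ on $(0,\infty)$. Conversely, in that case \eqref{eq:est} with $P=m_f$ is unbiased on all of $\UU$. Integrating twice gives the stated form of $f$.
\end{proof}

\end{document}
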